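# A Short Packing Proof of Data Scaling in Intrinsic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Data scaling laws for language models are often explained through the distance from a sample to its nearest neighbour in an Intrinsic Space. Shi et al. (2025) bound this distance for Lipschitz densities with a finite negative moment, by estimating the probability of empty balls and treating high and low densities separately. In this work, we (1) prove their theorem from one packing of disjoint balls and the inequality $t^\alpha\le 1+t$; and (2) give examples showing that the exponent is optimal and that a boundary convention implicit in the original proof cannot simply be dropped. The argument covers both regimes of the theorem at once, removes its logarithmic factor, and gives an explicit constant for every sample size.

## 1 Introduction

A common account of neural scaling laws places the data in a $d$-dimensional space and bounds the loss at a point by its distance to the nearest training point (Sharma & Kaplan, 2022; Bahri et al., 2024). For $D$ uniform samples, this distance is of order $D^{-1/d}$. In their study of context length, Shi et al. (2025) extend the account to densities that may approach zero and have unbounded support. This is their Theorem 1, the main mathematical result of that paper. Their Theorem 2 is a corollary of it, and their Theorems 3 and 4 follow from the stated assumptions by substitution.

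The original proof conditions on one sample and bounds the probability that a ball around it is empty. It then chooses a density threshold and a truncation radius, evaluates a Gamma integral, and compares three error terms. For bounded supports there is a much simpler classical argument: balls of half the nearest-neighbour radius are disjoint, so their total volume is bounded (Liitiäinen et al., 2008; Biau & Devroye, 2015). **The obstacle to using it here is that the available volume may be infinite.**

We observe that the negative moment itself supplies a finite measure in which to pack the balls. If each ball is shrunk according to the density at its centre, its measure is known up to a constant factor. **The contributions of this paper are:**

- A **two-step proof** of the theorem, with no conditioning, tail estimate, density threshold or case distinction. It relies on no outside result.
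- A **stronger conclusion** from the same proof. The logarithm disappears, every $\epsilon>0$ and $D\ge2$ is allowed, and the bound on the sample average needs no independence.
- **Explicit densities** showing that the exponent is optimal and that some condition on the boundary is necessary.

Earlier work is discussed further in Appendix A.

## 2 Assumptions and Deductions for Nearest-Neighbour Distance

### 2.1 Preliminaries

#### 2.1.1 Preliminary: Capped Distance

Let $q$ be a probability density on a region $\mathcal Z\subseteq\mathbb R^d$, $d\ge1$. For samples $Z_1,\dots,Z_D$ and a cap $M>0$, put

$$
R_M(Z_i)=\min\Bigl\{M,\ \min_{j\ne i}\|Z_i-Z_j\|\Bigr\}.
$$

We write $B(z,r)$ for the open ball and $v_d$ for the volume of $B(0,1)$. Integrals with no stated domain are over $\{q>0\}$.

#### 2.1.2 Preliminary: Assumptions on the Density

We use the two assumptions of Shi et al. (2025).

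- **Assumption 1 (Lipschitz density).** $\|\nabla q\|\le L$ for some $L>0$.
- **Assumption 2 (Finite negative moment).** $C_\epsilon:=\int q^{1-\epsilon}<\infty$ for some $\epsilon>0$. (They require $\epsilon>1/d$.)

**Boundary convention.** Steps 0 and 1 of their proof apply Assumption 1 on the whole ball $B(z,q(z)/(2L))$, which is thus taken to lie in $\mathcal Z$. We read the assumption in the same way, and use only its consequence

$$
|q(u)-q(z)|\le \tfrac12\,q(z)\qquad\text{whenever }\|u-z\|<\frac{q(z)}{2L}. \tag{1}
$$

In particular, (1) holds whenever $q$, extended by zero, is $L$-Lipschitz on $\mathbb R^d$.

#### 2.1.3 Preliminary: Outline

**Section 2.2** contains the theorem and its complete proof. **Section 2.3** extends it to dependent samples and to densities that jump at a regular boundary. **Section 3** deduces the bound on Approximation Loss. **Section 4** proves optimality and shows that the statement is false if the boundary is left unrestricted.

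### 2.2 Nearest-Neighbour Distance with Dataset Size: a Packing Perspective

**Theorem 1 (Expected capped distance).** *Under Assumptions 1 and 2, set*

$$
\alpha=\min\Bigl\{\frac1d,\frac{\epsilon}{d+1}\Bigr\},\qquad
\rho=\frac12\min\Bigl\{M,\frac1L\Bigr\},\qquad
a=2^{-|1-\epsilon|}\,v_d\,\rho^d .
$$

*If $D\ge2$ and $Z_1,\dots,Z_D$ are i.i.d. with density $q$, then*

$$
\mathbb E\,R_M(Z_1)\le 2M(1+C_\epsilon)\,(aD)^{-\alpha}. \tag{2}
$$

*Proof.* Let $h=\min\{q,1\}$ and $K=\int q\,h^{-\epsilon}$. Since $h^{-\epsilon}\le1+q^{-\epsilon}$, we have $K\le1+C_\epsilon$. Write

$$
h_i=h(Z_i),\qquad x_i=R_M(Z_i)/M,\qquad t_i=aD\,h_i^{d+1}x_i^d .
$$

Almost surely $0<h_i\le1$ and $0\le x_i\le1$. Also $\mathbb E\,h_i^{-\epsilon}=K$.

**Step 1. Pack.** Let $B_i=B(Z_i,\rho h_ix_i)$. Its radius is at most $R_M(Z_i)/2$, so these balls are disjoint. Its radius is also at most $q(Z_i)/(2L)$, so (1) gives $h_i/2\le h\le2h_i$ on $B_i$. Therefore

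$$
\frac1D\sum_i h_i^{-\epsilon}t_i
=\sum_i 2^{-|1-\epsilon|}h_i^{1-\epsilon}\operatorname{vol}(B_i)
\le\sum_i\int_{B_i}h^{1-\epsilon}
\le\int q\,h^{-\epsilon}=K. \tag{3}
$$

**Step 2. Average.** By the choice of $\alpha$, we have $x_i\le x_i^{d\alpha}$ and $h_i^{\epsilon}\le h_i^{(d+1)\alpha}$. Since $0<\alpha\le1$, it follows that

$$
(aD)^\alpha x_i\le h_i^{-\epsilon}\,t_i^{\alpha}\le h_i^{-\epsilon}(1+t_i).
$$

Average over $i$, apply (3), and take expectations:

$$
(aD)^\alpha\,\frac1D\sum_i\mathbb E\,x_i\le 2K. \tag{4}
$$

By symmetry, every $\mathbb E\,x_i$ equals $\mathbb E\,R_M(Z_1)/M$. This proves (2). $\square$

**Recovering the original statement.** With $C=2M(1+C_\epsilon)a^{-\alpha}$, which depends only on $(d,L,\epsilon,M,C_\epsilon)$, the bound reads

$$
\mathbb E\,R_M(Z_1)\le
\begin{cases}
C\,D^{-\epsilon/(d+1)}, & \epsilon<\frac{d+1}{d},\\[4pt]
C\,D^{-1/d}, & \epsilon\ge\frac{d+1}{d}.
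\end{cases}
$$

Theorem 1 of Shi et al. (2025) asserts this for large $D$, with an extra factor $(\log D)^{\epsilon/(d+1)}$ in the first line. That factor exceeds $1$ for $D\ge3$, so their bound follows. Their final assertion, $\mathbb E\,R_M(Z_1)\le CD^{-c/d}$ with $c$ independent of $d$, holds with $c=\min\{1,\epsilon/2\}$ because $d+1\le2d$.

### 2.3 What Else Does the Same Proof Cover?

**Dependent samples.** Inequality (3) holds for every configuration of points in $\{q>0\}$, and (4) uses only the law of each single point. So if each $Z_i$ has density $q$, then under any joint law

$$
\frac1D\sum_i\mathbb E\,R_M(Z_i)\le2M(1+C_\epsilon)(aD)^{-\alpha}.
$$

**Densities that jump at the boundary.** In place of the boundary convention, suppose that $q$ is $L$-Lipschitz on $\mathcal Z$ and that, for some $\theta>0$,

$$
\operatorname{vol}\bigl(\mathcal Z\cap B(z,r)\bigr)\ge\theta r^d\qquad(z\in\mathcal Z,\ 0<r\le\rho). \tag{5}
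$$

Then Theorem 1 holds with $\theta$ in place of $v_d$. To see this, replace $B_i$ by $B_i\cap\mathcal Z$. The equality in (3) becomes "$\le$", and nothing else changes.

Every bounded convex region with non-empty interior satisfies (5). If its diameter is $\Delta$ and $\lambda=r/\max\{\Delta,\rho\}$, then $z+\lambda(\mathcal Z-z)$ lies in $\mathcal Z$ and within distance $r$ of $z$. Hence $\theta=\operatorname{vol}(\mathcal Z)/\max\{\Delta,\rho\}^d$ works. This covers, for example, the uniform density on a cube.

## 3 Deduction: Data Scaling for Approximation Loss

Let $g$ decode a point of $\mathcal Z$ into a next-token distribution, and let $\ell$ be the loss between two distributions. Shi et al. (2025) assume that $\ell(g(z),g(z'))$ vanishes for $z=z'$ and is $L_\ell$-Lipschitz in each argument. This gives

$$
\ell(g(z),g(z'))\le L_\ell\|z-z'\|. \tag{6}
$$

**Theorem 2 (Approximation Loss).** *In the setting of Theorem 1, assume (6), and assume that $\min_{j\ne i}\|Z_i-Z_j\|\le M$ almost surely. Then*

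$$
\mathbb E\min_{j\ne i}\ell\bigl(g(Z_i),g(Z_j)\bigr)\le L_\ell\,C\,D^{-\alpha}\le L_\ell\,C\,D^{-c/d},
$$

*with $C$ and $c$ as in Section 2.2.*

*Proof.* By (6), the loss to the nearest neighbour of $Z_i$ is at most $L_\ell R_M(Z_i)$. Apply Theorem 1. $\square$

This recovers their Theorem 2. The expectation is missing from their displayed statement, but it appears in the conclusion of their proof.

## 4 Proof of Sharpness with Synthetic Densities

### 4.1 Points to Establish

This section is not needed for the proof of Theorem 1. Samples are i.i.d. throughout.

- **Point 1.** The **exponent** $\alpha$ cannot be increased in a bound that is uniform over densities with bounded $L$ and $C_\epsilon$ (Section 4.2).
- **Point 2.** With no condition on the **boundary**, the two assumptions imply no power law (Section 4.3).

Both points use the following observation. Call a set *isolated* if it has probability $p\le1/D$ and lies at distance at least $M$ from the rest of $\{q>0\}$. With probability $p(1-p)^{D-1}\ge p/e$, such a set contains $Z_1$ and no other sample, and then $R_M(Z_1)=M$. So if disjoint isolated sets have total probability $m$, then

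$$
\mathbb E\,R_M(Z_1)\ge Mm/e. \tag{7}
$$

### 4.2 Optimality of the Exponent: Many Small Bumps

**The regime $\epsilon\ge(d+1)/d$.** Integrating $q$ over the ball in (1) gives

$$
1\ge\tfrac12\,q(z)\,v_d\Bigl(\frac{q(z)}{2L}\Bigr)^d,
$$

so $q\le Q$ for some $Q=Q(d,L)$. Let $r=(2DQv_d)^{-1/d}$. By a union bound, $B(Z_1,r)$ contains another sample with probability at most $1/2$. Thus every admissible density satisfies $\mathbb E\,R_M(Z_1)\ge\frac12\min\{M,r\}$, which is of order $D^{-1/d}$.

**The regime $\epsilon<(d+1)/d$.** Let $\varphi(u)=b\max\{1-\|u\|^2,0\}$, with $b$ chosen so that $\varphi$ is a density. It is $2b$-Lipschitz, and $I=\int_{B(0,1)}\varphi^{1-\epsilon}$ is finite because $\epsilon<2$. Put

$$
\delta=D^{-1/(d+1)},\qquad N=\lceil D\delta^\epsilon\rceil,\qquad m=N/D .
$$

Since $D\delta^\epsilon\ge1$, we have $\delta^\epsilon\le m\le2\delta^\epsilon$. Take $D$ large enough that $m\le1/2$. With $y_k=(k(M+2),0,\dots,0)$, define

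$$
q_D(z)=(1-m)\varphi(z)+\sum_{k=1}^N\delta\,\varphi\Bigl(\frac{z-y_k}{\delta}\Bigr),
\qquad\mathcal Z=\{q_D>0\}.
$$

The bumps are at mutual distance at least $M$, and each small bump has mass $\delta^{d+1}=1/D$. Hence $q_D$ is a density that is $2b$-Lipschitz on $\mathbb R^d$ and smooth on $\mathcal Z$. Its negative moment is bounded independently of $D$:

$$
\int q_D^{1-\epsilon}=\bigl((1-m)^{1-\epsilon}+m\delta^{-\epsilon}\bigr)I\le4I .
$$

The small bumps are isolated, so (7) gives $\mathbb E\,R_M(Z_1)\ge(M/e)\,D^{-\epsilon/(d+1)}$. This establishes **Point 1**.

### 4.3 Necessity of a Boundary Condition: Scattered Cubes

For $k\ge1$, let

$$
p_k=\frac1{\log_2(k+1)}-\frac1{\log_2(k+2)} .
$$

These numbers sum to $1$, and they decrease because $1/\log_2x$ is convex for $x>1$. Hence $p_k\le1/k$.

Let $\mathcal Z$ be a union of open cubes with volumes $p_k$, at mutual distance at least $M$, and let $q=1$ on $\mathcal Z$. Then $\nabla q=0$ on $\mathcal Z$, and $C_\epsilon=1$ for every $\epsilon$. However, the cubes with $k\ge D$ are isolated, so

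$$
\mathbb E\,R_M(Z_1)\ge\frac{M}{e\log_2(D+1)} .
$$

This establishes **Point 2**. The original theorem must therefore be read with a condition such as (1), which its proof uses, or (5).

## 5 Conclusion and Discussions

### 5.1 Conclusion

The data scaling theorem of Shi et al. (2025) follows from a deterministic packing inequality. The negative moment is used twice: it bounds the total measure available to the balls, and it bounds the expected weight $h_i^{-\epsilon}$ of a sample. The two regimes of the theorem are the two constraints $d\alpha\le1$ and $(d+1)\alpha\le\epsilon$ in Step 2.

### 5.2 Limitations and Future Work

For dependent data, our bound concerns distances within the sample and does not control the distance to an independent test point. In the regime $\epsilon<(d+1)/d$, the lower bound uses densities that vary with $D$, and a particular density may have a faster rate. Whether the representations of real language models satisfy the assumptions is an empirical question that we do not address.

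## Appendix A Related Work

### A.1 Packing Arguments

The disjointness of half-radius nearest-neighbour balls is a classical tool, as is the use of symmetry to pass from a sample average to one point (Liitiäinen et al., 2008; Biau & Devroye, 2015, Chapter 2). Gottlieb & Kontorovich (2020, Section 2) give a concise version for points in a unit ball. Our proof descends from this argument. What we add is the measure $h^{1-\epsilon}dz$, the shrinking of each ball by $h_i$, and the pointwise inequality of Step 2. Together these replace boundedness of the support by the negative moment.

### A.2 Densities That Approach Zero

The statement, its two exponents and the local radius $q(z)/(2L)$ come from Shi et al. (2025). Theirs is the only earlier proof of this statement that we know of.

Related estimates rest on other hypotheses. Kohler et al. (2006) handle unbounded data through moments of $\|Z_1\|$, and Gadat et al. (2014) use minimal mass and tail assumptions. Singh & Póczos (2016) bound moments of nearest-neighbour distances on a cube in terms of a local lower bound on the mass of balls. Their method could be adapted to the present setting for independent samples. It would still need a local estimate like that in Step 1, followed by a conditional tail bound and its integration, both of which packing avoids. Condition (5) is the standard regularity condition on supports used by Audibert & Tsybakov (2007).

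### A.3 Dependent Samples

Kulkarni & Posner (1995) use covering numbers to bound time-averaged nearest-neighbour risk under arbitrary sampling from a totally bounded set, so the principle that averaging can replace independence is not new here. Gao et al. (2026) study a different quantity, the distance from a fixed query point to its $k$-th neighbour, under mixing assumptions.
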